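# When Is Leakage Benign? An Exact Criterion and a Square-Root Law for Partial Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based models (CMs) let an overseer replace predicted concepts with their true values, yet such corrections can raise the task loss. Sufficiency and localisation were proposed as criteria for *benign leakage*, and were later shown not to exclude this harm. We determine which conditions do. For binary concept predictions and an optimal head, correcting a set of concepts is safe on every task satisfying sufficiency if and only if the set is *insulated* from the remaining concepts and an explicit operator norm of its error channel is at most one. The criterion is the same for cross-entropy and squared loss. It yields a square-root law: with independent errors at rate $p$, the number of concepts that can always be corrected safely is $\ln 4/\sqrt p+O(1)$. This number is $1$ under 0–1 loss, and $1/p+O(1)$ for least-squares linear heads. We extend the guarantee to dependent errors, approximate sufficiency and imperfect heads. Finally, we show that monotone improvement along every intervention path cannot be guaranteed with binary predictions, whereas for soft scores and a head trained on all intervention sets it is equivalent to insulation.

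## 1 Introduction

Human oversight of a predictive model is useful only if the model benefits from being corrected. Concept-based models are designed for this purpose. An encoder predicts interpretable concepts, a head maps them to a label, and an expert may overwrite any concept at test time (Koh et al., 2020). As annotated concepts seldom determine the label, many CMs also give the head an unsupervised residual that *leaks* the missing information (Mahinpei et al., 2021).

Espinosa Zarlenga (2026) called such leakage benign when the representation is *sufficient* and *localised*, while noting that intervenability also depends on the head. Verghese et al. (2026) then showed that even an optimal head can suffer arbitrarily large *intervention harm* under exact localisation and nearly exact sufficiency. They identified partial interventions as the case that matters in practice, and proposed a training penalty against harmful ones. Lai et al. (2026) found that this penalty lowers harm while raising the loss both before and after correction. These works leave the central question open: **which encoders can be corrected safely, at no cost in predictive performance?**

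We answer it with conditions that involve only the errors the encoder makes. Our contributions are: (1) a necessary and sufficient condition for a partial or full intervention to be safe on every task; (2) a sharp law for how many concepts can be corrected once single corrections are safe; (3) a bound on the harm of an arbitrary head when the conditions hold only approximately; and (4) a determination of when every intervention path is monotone.

## 2 Related Work

**Interventions and Leakage.** Earlier methods improve interventions by removing leakage (Havasi et al., 2022; Almudévar et al., 2026) or by intervening at random during training (Espinosa Zarlenga et al., 2022). Closest to us are Verghese et al. (2026). We adopt their definition of harm and the setting of their theorem: binary predictions, a residual held fixed, and a head that is optimal before intervention. Their theorem is a counterexample. We know of no earlier condition that is necessary and sufficient for safety.

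**Comparison of Experiments.** Blackwell (1953) characterised when better information helps in every decision problem, for a decision maker who re-optimises. The head of a CM cannot re-optimise. Morris and Shin (1997) characterised when a misperceived experiment is better than no information, and our Theorem 1(ii) is in their spirit, with the uncorrected model as the benchmark. Whitmeyer (2023) studies related questions for non-Bayesian updating. Harm from improved or changed inputs also occurs in machine-learning pipelines (Wu et al., 2021) and clinical prediction (Luijken et al., 2019).

**Techniques.** We borrow three ideas. Inverting an error channel to obtain unbiased estimates is standard for label noise (Natarajan et al., 2013). Our passage from squared loss to cross-entropy adapts the equivalence of $\chi^2$ and Kullback–Leibler comparisons for less noisy channels (Makur and Polyanskiy, 2018). The factorisation in Theorem 2(i) follows the Hammersley–Clifford argument (Besag, 1974).

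## 3 Characterising Benign Leakage

### 3.1 Problem Setup

An input $X$ has true concepts $C\in\{0,1\}^k$ and a label $Y$ with finitely many values. The encoder maps $X$ to predictions $\widehat C\in\{0,1\}^k$ and a residual $Z$. For $S\subseteq\{1,\dots,k\}$, let $\widehat C^{(S)}$ agree with $C$ on $S$ and with $\widehat C$ elsewhere. The risk and intervention harm of a head $h$ are

$$\mathcal R_S(h)=\mathbb E\,L\big(Y,h(\widehat C^{(S)},Z)\big),\qquad \eta_h(S)=\mathcal R_S(h)-\mathcal R_\varnothing(h).$$

The intervention is *safe* if $\eta_h(S)\le0$. We consider cross-entropy, 0–1 loss, and squared loss $|Y-h|^2$ for labels in $\mathbb R^d$. Squared loss with one-hot labels is the Brier loss. A *Bayes head* $f$ minimises $\mathcal R_\varnothing$.

**Tasks.** The sufficiency discrepancy is

$$\Delta_{\rm suf}=I(Y;X\mid C)-I(Y;Z\mid C)=I(Y;X\mid C,Z).$$

When it vanishes, $Y$ and $\widehat C$ are independent given $(C,Z)$. The predictions then matter only through the *error channel*

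$$N_z(c,a)=\Pr(\widehat C=a\mid C=c,Z=z).$$

We identify the encoder with this channel. A *task* is any law of $(Y,C,Z)$, with $\widehat C$ then drawn from $N$. Every task is realised with $\Delta_{\rm suf}=0$ by taking $X=(C,\widehat C,Z)$. Concepts may be dependent and incomplete, and $Z$ may carry information about them.

An encoder is *regular* if every matrix $N_z$ is invertible and has positive entries, as almost every stochastic matrix does.

**Definition 1 (Benign set).** A set $S$ is *benign* for an encoder and a loss if $\eta_f(S)\le0$ for every task and every Bayes head $f$ of that task.

### 3.2 Insulation and the Correction Norm

Write $W=(\widehat C_{-S},Z)$ for the *context* that an intervention on $S$ leaves unchanged.

**Insulation.** We call $S$ *insulated* if the ratio $N_z(c',a)/N_z(c,a)$ does not depend on $a_S$ whenever $c'_S=c_S$. Equivalently, the law of $\widehat C_S$ given $(C,W)$ depends on $C$ only through $C_S$. Overwriting $\widehat C_S$ then deletes no evidence about the other concepts.

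**Correction Norm.** For an insulated set, define the *block channel* on $\{0,1\}^S$ by

$$K_w(c,a)=\Pr(\widehat C_S=a\mid C_S=c,W=w).$$

It acts on functions by $(K_wg)(c)=\sum_aK_w(c,a)g(a)$. Let $\|g\|_c$ and $\operatorname{Var}_c(g)$ be the $L^2$ norm and the variance of $g$ under the row $K_w(c,\cdot)$. The *correction norm* is

$$\theta(S)=\sup_{w,\,c}\ \sup_{g\ne0}\frac{\|K_wg-g\|_c}{\|g\|_c}.$$

Since $K_w-I$ annihilates constants, $\theta(S)$ is also the least $\theta$ such that, for all $w,c,g$,

$$\|K_wg-g\|_c^2\le\theta^2\operatorname{Var}_c(g).\tag{1}$$

### 3.3 Insulation and the Correction Norm Decide Intervention Harm

**Theorem 1 (Exact criterion for benign leakage).** *Consider a regular encoder and a non-empty set $S$.*

**(i)** *Under cross-entropy, and likewise under squared loss, $S$ is benign if and only if it is insulated and $\theta=\theta(S)\le1$. In that case, under squared loss, every task satisfies*

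$$\eta_f(S)\le-\frac{1-\theta}{1+\theta}\ \mathbb E\big|f(\widehat C^{(S)},Z)-f(\widehat C,Z)\big|^2 .\tag{2}$$

**(ii)** *Under 0–1 loss, $S$ is benign if and only if it is insulated and no $K_w^{-1}$ has a positive off-diagonal entry. In that case $S$ is benign under every bounded loss.*

The proof is in Appendix A. A Bayes head compensates for the errors it expects. A correction removes those errors, but the head goes on compensating. Inequality (1) compares the resulting bias with the variance removed. By (2), when $\theta<1$, any correction that changes the prediction strictly lowers the risk.

The criterion also limits what training can achieve. The Bayes head is unique under the losses in (i). Hence, if $S$ is not benign, there is a task on which *every* head that is safe on $S$ predicts strictly worse before intervention.

Localisation does not appear, and it is not necessary. Take one fair concept, $Y=C$, a constant residual, and symmetric errors at rate $p<1/2$. The correction is benign by Theorem 2(i) below, although the localisation discrepancy $I(Y;C)-I(Y;\widehat C)$ can be arbitrarily close to $\ln2$.

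## 4 How Many Concepts Can Be Corrected?

Call a regular encoder *locally benign* if every singleton is benign. This is necessary for freedom from partial harm. We now determine how far it extends to larger sets.

For an insulated concept $i$, let $\alpha_i(w)$ and $\beta_i(w)$ be its false-positive and false-negative rates in context $w=(a_{-i},z)$. Define $u_i\ge l_i\ge0$ from the error odds by

$$u_i^2=\sup_w\max\Big\{\frac{\alpha_i}{1-\alpha_i},\frac{\beta_i}{1-\beta_i}\Big\},\qquad l_i^2=\max\Big\{\inf_w\frac{\alpha_i}{1-\alpha_i},\ \inf_w\frac{\beta_i}{1-\beta_i}\Big\}.$$

We assume $u_i<\infty$ wherever it appears, and put $m=\sum_{i\in S}u_i^2$. This bounds the expected number of errors in $S$. For independent errors with fixed rates, $l_i=u_i$.

**Theorem 2 (From single corrections to partial interventions).**

**(i)** *Under each of the three losses, a regular encoder is locally benign if and only if every singleton is insulated and $\alpha_i(w)+\beta_i(w)<1$ for all $i,w$. Equivalently, for positive functions $\phi_z,\psi_z$,*

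$$N_z(c,a)=\phi_z(c)\,\psi_z(a)\exp\Big(\sum_iJ_i(z)\,c_ia_i\Big),\qquad J_i(z)>0 .\tag{3}$$

*For such an encoder every set is insulated, and the following hold for every non-empty $S$.*

**(ii)** *With sums, products and maxima over $i\in S$,*

$$\prod\frac{1+l_i/2}{1+u_i^2}-1\ \le\ \theta(S)\ \le\ \exp\Big(\tfrac12\sum u_i+\tfrac12\max u_i+\sum u_i^3\Big)-1+m .$$

**(iii)** *Let $m\le1/8$ and $n=\lfloor1/(4m)\rfloor+1$. Under squared loss, every task with labels in $[0,1]$ has $\eta_f(S)\le30\,(2m)^n/n!$.*

**(iv)** *Under 0–1 loss, $S$ is not benign if $|S|\ge2$.*

**Corollary (Square-root law).** *Suppose each concept is flipped independently with probability $p<1/2$. Under cross-entropy or squared loss, $S$ is benign exactly when $|S|\le s^*(p)$, where*

$$s^*(p)=\frac{\ln4}{\sqrt p}+O(1)\qquad\text{as }p\to0 .$$

Both are proved in Appendix B. The threshold does not depend on $k$. At $p=0.01$, for instance, the bounds in (ii) give $11\le s^*\le17$.

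Independence is not needed for the guarantee, because $\psi_z$ in (3) is arbitrary. For any locally benign encoder with small errors, concept $i$ costs $u_i$, and every set of total cost at most $\ln4-O(\max u_i)$ is benign under cross-entropy. Thus $k$ single-concept conditions certify all such sets on all tasks.

Part (iii) separates the sign of the harm from its size. Harm appears after order $1/\sqrt p$ corrections, but under squared loss it is smaller than any power of $m$ while $|S|\ll1/p$.

## 5 Preventing Harm in Trained Models

### 5.1 Approximate Conditions and Imperfect Heads

We now allow any joint law of $(Y,C,\widehat C,Z)$, without sufficiency or insulation. Let $K_w$ be the conditional law of $\widehat C_S$ given $C_S$ and $W=w$, assumed to have positive entries, and let $\theta$ be its correction norm. For a head $h$ with finite uncorrected risk, put

$$\varepsilon=\mathcal R_\varnothing(h)-\mathcal R_\varnothing(f),\qquad \Delta=\Delta_{\rm suf}+I(\widehat C_S;C_{-S}\mid C_S,W).$$

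The second term of $\Delta$ measures the failure of insulation.

**Theorem 3 (Approximately benign leakage bounds harm).**

**(i)** *If $\theta<1$, then under Brier loss every head satisfies*

$$\eta_h(S)\le\frac{\big(\sqrt\Delta+\theta\sqrt\varepsilon\big)^2}{1-\theta^2}.$$

**(ii)** *If also $\Delta=0$, then $\eta_h(S)\le\frac{\theta^2}{1-\theta^2}\,\varepsilon$ under cross-entropy as well. For every regular encoder with $S$ insulated and $\theta<1$, no smaller factor holds for all tasks and heads, under either loss.*

**(iii)** *Suppose the errors are independent given $(C,Z)$, with fixed rates $\alpha_i,\beta_i$. Let $h$ minimise the uncorrected Brier loss among heads $\sum_ib_ia_i+v(z)$, where $v$ ranges over a linear space of square-integrable functions containing the constants. If $m<1$, then*

$$\eta_h(S)\le\frac{\Delta_{\rm suf}}{1-m}.$$

*Conversely, if all rates equal $p<1/2$ and $|S|\,p(1-2p)^2>1-p$, then $\eta_h(S)>0$ on some task with $\Delta_{\rm suf}=0$.*

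The proof is in Appendix C. Part (i) is the guarantee that sufficiency and localisation were hoped to provide: small discrepancies imply small harm. Part (iii) holds however badly the linear head is misspecified. Such a head is safe until the overseer expects to fix about one error.

### 5.2 Monotone Intervention Paths

Verghese et al. (2026) argue for the stronger goal of *monotonicity*, meaning $\mathcal R_{S\cup\{i\}}\le\mathcal R_S$ for all $S$ and $i$. Whether this can be guaranteed depends on whether the head can tell which concepts were checked.

**Theorem 4 (When all paths are monotone).** *Use cross-entropy or squared loss.*

**(i)** *For every regular encoder with $k\ge2$, there is a task whose Bayes head is not monotone.*

**(ii)** *Suppose instead that $\widehat C\in(0,1)^k$ has a positive continuous density $N_z(c,\cdot)$. Let the head minimise $\sum_S\omega_S\mathcal R_S$ over all measurable functions, where every $\omega_S>0$. Then the following are equivalent: (a) every single correction is safe on every task; (b) every singleton is insulated; (c) the head is monotone on every task.*

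The proof is in Appendix D. In (ii), insulation is defined by the same ratio condition as before. Random interventions during training give an objective of the required form, so no monotonicity penalty is needed at the population optimum.

## 6 Discussion and Conclusion

**Three Sources of Harm.** A correction can delete evidence about the label, which sufficiency prevents. It can delete evidence about other concepts, which insulation prevents. It can also leave the head compensating for errors that are gone, which the correction norm measures. The third mechanism needs no leakage. For independent errors at rate $p$, it alone sets the following limits.

| Head | Loss | Corrections that are safe on every task |
|---|---|---|
| Bayes | 0–1 | $1$ |
| Bayes | cross-entropy or squared | $\ln4/\sqrt p+O(1)$ |
| Least-squares linear | Brier | $1/p+O(1)$ |

Theorem 4(ii) shows that this mechanism disappears when the head can recognise corrected concepts and is trained on them.

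**Limitations and Future Work.** Our necessity statements range over all tasks, including all concept distributions, so a particular task may tolerate more corrections. The set $S$ is fixed in advance, whereas an overseer may choose it after seeing the predictions. Theorems 1–3 concern binary predictions, and Theorem 4(ii) concerns an unrestricted head. Linear softmax heads on soft scores, as used in the experiments of Verghese et al. (2026), are therefore not covered. We report no experiments and do not address estimating $\theta$ or $\Delta$ from data.

**Conclusion.** Under sufficiency, benign leakage has an exact description in terms of the encoder's errors. Insulated, better-than-chance predictions make single corrections safe, and one operator norm decides how many corrections can be combined.

## Appendix A. Proof of Theorem 1

Throughout the appendices, $T=C_S$ and $A=\widehat C_S$. After conditioning on $W=w$, we write $K=K_w$, regard heads as functions on $\{0,1\}^S$, and write $\eta_w$ for the conditional harm. Thus $\eta_h(S)=\mathbb E\,\eta_W$. Inequality (1) extends to vector-valued $g$ by summing over coordinates.

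**Lemma 1 (Harm identity).** *Let $K$ be invertible, let $h$ be any head, and set $g=K^{-1}h$. With expectations conditional on $W=w$, put*

$$U=\mathbb E|h(A)-g(A)|^2=\mathbb E\|Kg-g\|_T^2,\qquad V=\mathbb E|g(A)-h(T)|^2=\mathbb E\operatorname{Var}_T(g).$$

*Then $U\le\theta^2V$, and under squared loss*

$$\eta_w=U-V+2\,\mathbb E\langle Y-h(A),\,h(A)-g(A)\rangle+2\,\mathbb E\langle Y-h(T),\,g(A)-h(T)\rangle.\tag{4}$$

*If $h$ is the Bayes head and $Y\perp A\mid(T,W)$, then $\eta_w=U-V$.*

*Proof.* We have $\mathbb E[g(A)\mid T]=(Kg)(T)=h(T)$. This gives the second expression for $V$, and (1) gives $U\le\theta^2V$. Expand $\mathbb E|Y-g(A)|^2$ once around $h(A)$ and once around $h(T)$:

$$\mathbb E|Y-h(A)|^2+2\mathbb E\langle Y-h(A),h(A)-g(A)\rangle+U=\mathbb E|Y-h(T)|^2-2\mathbb E\langle Y-h(T),g(A)-h(T)\rangle+V.$$

This is (4). The first inner-product term vanishes if $h(A)=\mathbb E[Y\mid A]$. Under the stated independence, $\mathbb E[g(A)\mid T,Y]=h(T)$, so the second vanishes too. ∎

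**Lemma 2 (Prescribing the Bayes head).** *Fix a regular encoder, a value $z$, a law $\pi$ of full support on $\{0,1\}^k$, and $F:\{0,1\}^k\to\mathbb R$. For all small $\tau>0$ there is a task with $Z=z$, $C\sim\pi$, $Y\in\{0,1\}$ and*

$$\Pr(Y=1\mid\widehat C=a)=\tfrac12+\tau F(a).$$

*On this task, for heads of the form $\frac12+O(\tau)$, every difference of cross-entropy risks equals twice the corresponding difference of squared risks, plus $O(\tau^4)$.*

*Proof.* Since $N_z$ is invertible and $\pi>0$, there is a function $\nu$ such that, for all $a$,

$$\sum_c\pi(c)\nu(c)N_z(c,a)=F(a)\sum_c\pi(c)N_z(c,a).$$

Set $\Pr(Y=1\mid C=c)=\frac12+\tau\nu(c)$. If the true probability is $\frac12+v$ and the prediction is $\frac12+q$, with $q,v=O(\tau)$, then the expected squared loss is $\frac14+q^2-2qv$. The expected cross-entropy is $\ln2+2q^2-4qv+O(\tau^4)$. ∎

**Lemma 3 (Cross-entropy as a mixture of squared losses).** *Suppose $Y\perp A\mid(T,W)$. For a label $y$ and $\lambda>0$, let $b=\mathbf 1\{Y=y\}$. Reweight the joint law in proportion to $b+\lambda$, and let $\mathcal R^{y,\lambda}$ denote squared risks for the label $b/(b+\lambda)$ under the new law. This law has the same block channel and the same conditional independence. Its Bayes head is $f_y/(f_y+\lambda)$, where $f_y=\Pr(Y=y\mid\widehat C,Z)$. For every $S'$, the cross-entropy risk of any head $h$ is*

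$$\mathcal R_{S'}(h)=\sum_y\int_0^\infty\frac{\Pr(Y=y)+\lambda}{\lambda}\ \mathcal R^{y,\lambda}_{S'}\Big(\frac{h_y}{h_y+\lambda}\Big)\,d\lambda.\tag{5}$$

*Proof.* The weight depends only on $Y$, so the law of $A$ given $(Y,T,W)$ is unchanged. The new conditional mean of the label is $\mathbb E[b\mid\widehat C,Z]/\mathbb E[b+\lambda\mid\widehat C,Z]=f_y/(f_y+\lambda)$. For $b\in\{0,1\}$ and $q\in[0,1]$, partial fractions give

$$\int_0^\infty\frac{b+\lambda}{\lambda}\Big(\frac b{b+\lambda}-\frac q{q+\lambda}\Big)^2d\lambda=\int_0^\infty\frac{\lambda(b-q)^2\,d\lambda}{(b+\lambda)(q+\lambda)^2}=q-b-b\ln q,$$

with $0\ln0=0$. Taking $q=h_y$ and summing over $y$ gives $-\ln h_Y$. Tonelli's theorem yields (5). ∎

**Insulation is necessary.** Suppose $S$ is not insulated. Then there are $z$, vectors $c,c'$ with $c_S=c'_S$, and $a$ such that $N_z(c',\cdot)/N_z(c,\cdot)$ takes different values at $a$ and at $a'=(c_S,a_{-S})$.

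Let $Z=z$, $C\in\{c,c'\}$ and $Y=\mathbf 1\{C=c'\}$. Choose the prior so that the posteriors at $a$ and $a'$ lie strictly on opposite sides of $\frac12$. The corrected prediction $f(c_S,\widehat C_{-S},z)$ is a function of $\widehat C$. Given any value of $\widehat C$, it is therefore no better than the Bayes prediction, and given $\widehat C=a$ it is strictly worse. So $\eta_f(S)>0$ under all three losses.

From now on $S$ is insulated. Every task then has $Y\perp A\mid(T,W)$. Each $K_w$ is invertible, because $K_wg=0$ with $w=(a^*_{-S},z)$ implies that $N_z$ annihilates the function $g(a_S)\mathbf 1\{a_{-S}=a^*_{-S}\}$.

**Proof of (i).** Suppose $\theta\le1$. Under squared loss, Lemma 1 gives $\eta_w\le-(1-\theta^2)V\le0$. Also,

$$\mathbb E|f(A)-f(T)|^2\le(\sqrt U+\sqrt V)^2\le(1+\theta)^2V,$$

which proves (2). Applying the squared-loss result to each reweighted law in (5) proves safety under cross-entropy.

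Suppose $\theta>1$. Choose $w,c,g$ with $\|K_wg-g\|_c^2>\operatorname{Var}_c(g)$. Apply Lemma 2 with $F=K_wg$ in context $w$ and $F=0$ in all other contexts. By Lemma 1, the harm under squared loss is

$$\tau^2\sum_{c'}\pi(c')\Pr(W=w\mid C=c')\Big(\|K_wg-g\|_{c'_S}^2-\operatorname{Var}_{c'_S}(g)\Big).\tag{6}$$

This is positive when $\pi$ is close enough to a point mass at some $c'$ with $c'_S=c$. Fix such a $\pi$. For small $\tau$, the cross-entropy harm is then positive too.

**Proof of (ii).** Fix a bounded loss, a Bayes head $f$ and a context. For $x,y\in\{0,1\}^S$ let

$$r(x,y)=\mathbb E\big[L(Y,f(y))-L(Y,f(x))\mid A=x\big]\ge0.$$

We have $\mathbb E[K^{-1}(A,y)\mid T,Y]=\mathbf 1\{T=y\}$, and the rows of $K^{-1}$ sum to one. Hence

$$\eta_w=\sum_{x\ne y}\Pr(A=x)\,K^{-1}(x,y)\,r(x,y).$$

This is non-positive if no off-diagonal entry of $K^{-1}$ is positive.

Conversely, let $K_w^{-1}(x_0,y_0)>0$ with $x_0\ne y_0$. Apply Lemma 2 with any fixed $\pi$ of full support. In context $w$ take $F(x_0)=1$ and $F(y_0)=-\gamma$, and take $F=\gamma>0$ everywhere else. The Bayes classifier predicts $0$ only at $y_0$ in context $w$, so other contexts contribute no harm. In context $w$, $r(x_0,y_0)=2\tau$, and every other $r(x,y)$ is at most $2\tau\gamma$. The law of $\widehat C$ does not depend on $\gamma$, so the harm is positive for small $\gamma$. ∎

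## Appendix B. Proof of Theorem 2 and the Corollary

**Proof of (i).** An insulated singleton has

$$K=\begin{pmatrix}1-\alpha&\alpha\\ \beta&1-\beta\end{pmatrix},\qquad Kg-g=\big(g(1)-g(0)\big)\begin{pmatrix}\alpha\\-\beta\end{pmatrix}.$$

For non-constant $g$ it follows that

$$\frac{\|Kg-g\|_0^2}{\operatorname{Var}_0(g)}=\alpha+\frac{\beta^2}{1-\alpha},\qquad \frac{\|Kg-g\|_1^2}{\operatorname{Var}_1(g)}=\beta+\frac{\alpha^2}{1-\beta}.\tag{7}$$

Each ratio is at most one exactly when $\alpha+\beta\le1$, and invertibility excludes equality. The off-diagonal entries of $K^{-1}$ are $-\alpha/(1-\alpha-\beta)$ and $-\beta/(1-\alpha-\beta)$. By Theorem 1, all three losses therefore give the condition $\alpha+\beta<1$.

Expand $\ln N_z(c,a)$ as a multilinear polynomial. Insulation of $\{i\}$ says that its mixed difference in $a_i$ and $c_j$ vanishes for every $j\ne i$, that is, no monomial contains both. This holds for all $i$ exactly when the only monomials involving both $a$ and $c$ are the $a_ic_i$, which is the form (3). Moreover $e^{J_i}=(1-\alpha_i)(1-\beta_i)/(\alpha_i\beta_i)$, so $J_i>0$ exactly when $\alpha_i+\beta_i<1$.

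By (3), every $S$ is insulated. For positive diagonal matrices $D,D'$ depending on $w$,

$$K_w=D\Big(\bigotimes_{i\in S}M_i\Big)D',\qquad M_i=\begin{pmatrix}1&1\\1&e^{J_i}\end{pmatrix}.\tag{8}$$

**Proof of (ii).** Fix $w$ and $c\in\{0,1\}^S$. Identify each vector with the set $x\subseteq S$ on which it differs from $c$, and put $\mu=K(\varnothing,\cdot)$. The norm of $K-I$ on $L^2(\mu)$ is the spectral norm of $B-I$, where

$$B(x,y)=K(x,y)\sqrt{\mu(x)/\mu(y)}.$$

*Entries of $B$.* Let $o_i(b)\le u_i^2$ denote the odds that prediction $i$ is wrong when its true value is $b$, given $z$ and the other predictions. By insulation, these odds do not depend on the other true concepts. Move the second argument of $B$ from $x$ to $y$, one coordinate at a time, evaluating the odds at the current predictions.

- Adding $i\in y\setminus x$ multiplies both $K(x,\cdot)$ and $\mu$ by the same number $o_i(c_i)$. So it multiplies $B(x,\cdot)$ by $\sqrt{o_i(c_i)}\le u_i$.
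- Removing $i\in x\setminus y$ multiplies $K(x,\cdot)$ by $o_i(1-c_i)$ and divides $\mu$ by $o_i(c_i)$. So it multiplies $B(x,\cdot)$ by at most $u_i^3$.

Each step multiplies $K(x,\cdot)$ by at most $u_i^2$, and the rows of $K$ sum to one. Therefore

$$1\ge B(x,x)=K(x,x)\ge\prod(1+u_i^2)^{-1}\ge1-m.\tag{9}$$

*Upper bound.* Let $\sigma_i$ be the matrix with $\sigma_i(x,x\cup\{i\})=1$ for $i\notin x$ and all other entries zero. Put $G=\sum u_i\sigma_i$ and $G'=\sum u_i^3\sigma_i^\top$. The $\sigma_i$ commute and square to zero, so

$$e^{G'}e^G=\bigotimes_{i\in S}\begin{pmatrix}1&u_i\\u_i^3&1+u_i^4\end{pmatrix}.$$

The entry bounds and (9) now give, entrywise,

$$|B-I|\le mI+\big(e^{G'}e^G-I\big).\tag{10}$$

Hence $\|B-I\|\le m+e^{\|G\|+\|G'\|}-1$, where $\|G'\|\le\sum u_i^3$.

The row sums of $G$ are $r_x=\sum_{j\notin x}u_j$, and its column sums are $r'_y=\sum_{j\in y}u_j$. If $G(x,y)>0$, then $y=x\cup\{i\}$ for some $i$, so

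$$\sqrt{r_xr'_y}\le\tfrac12(r_x+r'_y)\le\rho:=\tfrac12\sum u_j+\tfrac12\max u_j.$$

For vectors $\xi,\zeta$, the Cauchy–Schwarz inequality gives

$$|\langle\xi,G\zeta\rangle|\le\rho\sum_{G(x,y)>0}G(x,y)\frac{|\xi_x|}{\sqrt{r_x}}\frac{|\zeta_y|}{\sqrt{r'_y}}\le\rho\,\|\xi\|\|\zeta\|.$$

So $\|G\|\le\rho$, which proves the upper bound.

*Lower bound.* Choose each $c_i$ to attain the maximum in the definition of $l_i$. For $x\subseteq y$ we then have

$$B(x,y)\ge\prod_{i\in S}(1+u_i^2)^{-1}\prod_{i\in y\setminus x}l_i .$$

Also $\sum_{x\subseteq y}\prod_{i\in y\setminus x}l_i=\prod(2+l_i)$. Testing on the constant unit vector gives

$$\|B-I\|\ge2^{-|S|}\sum_{x,y}B(x,y)-1\ge\prod\frac{1+l_i/2}{1+u_i^2}-1.$$

**Proof of (iii).** Fix $w$ and $c$, and let $g=K^{-1}(f-f(c))$, which has mean zero under $\mu$. By Lemma 1 it suffices to bound $\|Kg-g\|_c^2-\|g\|_c^2$.

By (9), $\|K-I\|_{\infty\to\infty}\le2m\le\frac14$, so $|g|\le\frac43$. Split $g=g_1+g_2$, where $g_1$ is supported on $|x|<n$ and $g_2$ on $|x|\ge n$.

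Vectors $\zeta$ supported on $|x|<n$ form an invariant subspace of $G$. On it, Cauchy–Schwarz gives

$$\|G\zeta\|^2\le m\sum_y|y|\,\zeta_y^2\le m(n-1)\|\zeta\|^2\le\tfrac14\|\zeta\|^2.$$

Thus (10) gives $\|Kg_1-g_1\|_c\le\kappa\|g_1\|_c$, where $\kappa=\frac18+\exp(\frac12+8^{-3/2})-1$. Note that $\kappa^2<\frac34$.

From any state, one step of $K$ flips all coordinates of a given set $E$ with probability at most $\prod_{i\in E}u_i^2$. So, starting from $c$, the state after one step or after two steps contains $E$ with probability at most $\prod_{i\in E}2u_i^2$. Summing over $|E|=n$, that state has size at least $n$ with probability at most $q=(2m)^n/n!$.

By Jensen's inequality, both $\|g_2\|_c$ and $\|Kg_2\|_c$ are at most $\frac43\sqrt q$. Therefore

$$\|Kg-g\|_c^2-\|g\|_c^2\le\Big(\kappa\|g_1\|_c+\tfrac83\sqrt q\Big)^2-\|g_1\|_c^2\le\frac{64\,q}{9(1-\kappa^2)}\le30\,q .$$

**Proof of (iv).** Each $M_i^{-1}$ has positive diagonal entries and negative off-diagonal entries. By (8), $K_w^{-1}(x,y)>0$ whenever $x$ and $y$ differ in exactly two coordinates. Now apply Theorem 1(ii). ∎

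**Proof of the Corollary.** Here $\theta(S)$ depends only on $s=|S|$. It is non-decreasing in $s$, as one sees by testing functions that ignore a coordinate. We have $l_i=u_i=u=\sqrt{p/(1-p)}$. Uniformly for $s\le2/u$, both bounds in (ii) equal $e^{su/2}-1+O(u)$. Hence $\theta$ crosses $1$ at

$$s=\frac{\ln4}{u}+O(1)=\frac{\ln4}{\sqrt p}+O(1).\qquad∎$$

## Appendix C. Proof of Theorem 3

**Proof of (i).** Since $\theta<1$, each $K_w$ is invertible. Given $W=w$, put

$$\varepsilon_w=\mathbb E|f(A)-h(A)|^2,\qquad \delta_w=\mathbb E\big|\mathbb E[Y\mid T,A]-\mathbb E[Y\mid T]\big|^2 .$$

In the first inner product of (4), $Y$ may be replaced by $f(A)$. In the second, $Y-h(T)$ may be replaced by $\mathbb E[Y\mid T,A]-\mathbb E[Y\mid T]$, because $g(A)-h(T)$ has mean zero given $T$. By Cauchy–Schwarz and $U\le\theta^2V$,

$$\eta_w\le-(1-\theta^2)V+2\big(\theta\sqrt{\varepsilon_w}+\sqrt{\delta_w}\big)\sqrt V\le\frac{\big(\sqrt{\delta_w}+\theta\sqrt{\varepsilon_w}\big)^2}{1-\theta^2}.$$

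Average over $W$ and apply the triangle inequality in $L^2$. Since $\mathbb E\varepsilon_W=\varepsilon$, this proves the claim with $\delta=\mathbb E\delta_W$ in place of $\Delta$.

For probability vectors, $|q-q'|^2\le\frac12\|q-q'\|_1^2\le\mathrm{KL}(q\|q')$. The first step holds because the entries of $q-q'$ sum to zero, and the second is Pinsker's inequality. With the chain rule, this gives

$$\delta\le I(Y;A\mid T,W)\le I(C_{-S};A\mid T,W)+I(Y;A\mid C,W).$$

Finally, $I(Y;A\mid C,W)\le I(Y;\widehat C\mid C,Z)\le\Delta_{\rm suf}$. Hence $\delta\le\Delta$.

**Proof of (ii).** If $\Delta=0$, then $Y\perp A\mid(T,W)$. The bound in terms of $\delta$ holds for any squared loss, so it applies with $\delta=0$ to each reweighted law of Lemma 3. By (5), the harms integrate to the cross-entropy harm, and the excess risks integrate to $\varepsilon$.

For sharpness, choose $w,c,g$ such that $r=\|Kg-g\|_c^2/\operatorname{Var}_c(g)>0$ is close to $\theta^2$, and put $t=(1-r)/r$. In context $w$ take the head $h=\frac12+\tau Kg$. Use Lemma 2 to make the Bayes head there equal to $h+t\tau(Kg-g)$. Let both heads equal $\frac12$ in other contexts.

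By (4), $\eta_w=(1+2t)U-V$, while $\varepsilon_w=t^2U$. As $\pi$ approaches a point mass with $C_S=c$,

$$\frac{\eta_h(S)}{\varepsilon}\longrightarrow\frac{(1+2t)r-1}{t^2r}=\frac r{1-r}.$$

For binary labels the Brier loss is twice the scalar squared loss, so it has the same ratio. By Lemma 2, so does cross-entropy if we first let $\tau\to0$.

**Proof of (iii).** As $m<1$, all rates in $S$ are below $\frac12$. The function $g=K^{-1}h$ is obtained from $h$ by replacing $a_i$ with $(a_i-\alpha_i)/(1-\alpha_i-\beta_i)$ for each $i\in S$. So $h-g$ is affine in $a$, with coefficients that do not depend on the context, and it belongs to the class of heads. After averaging (4) over $W$, the normal equations remove the first inner product.

In a given context, write $g=\sum_{i\in S}g_i(a_i)$ up to a constant. With $p_i=\max(\alpha_i,\beta_i)$, both ratios in (7) are at most $p_i+p_i^2/(1-p_i)=u_i^2$. Cauchy–Schwarz and independence give

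$$\|Kg-g\|_c\le\sum_{i\in S}u_i\sqrt{\operatorname{Var}_c(g_i)}\le\sqrt{m\operatorname{Var}_c(g)}.$$

Hence $U\le mV$. With $\bar V$ the average of $V$ over $W$,

$$\eta_h(S)\le-(1-m)\bar V+2\sqrt{\delta\bar V}\le\frac{\delta}{1-m}.$$

Independent errors are insulated, so $\delta\le\Delta_{\rm suf}$.

For the converse, let $s=|S|$ and $g=\sum_{i\in S}a_i$, so that $Kg-g=sp-2pg$. At $c=0$,

$$\|Kg-g\|_0^2\ge s^2p^2(1-2p)^2>sp(1-p)=\operatorname{Var}_0(g).$$

Apply Lemma 2 with $F=Kg$ in every context. The Bayes head is linear, so it is also the least-squares head. As in (6), its harm is positive when $\pi$ is close to the point mass at $0$. ∎

## Appendix D. Proof of Theorem 4

**Proof of (i).** If some singleton is not benign, monotonicity fails at the first correction. Otherwise (8) holds. Take $S=\{1,2\}$, fix a context $w$, and define

$$(Q\varphi)(c)=\sum_aK(c,a)\,\varphi(c_1,a_2).$$

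This is the mean of $\varphi$ after only concept 1 is corrected. Use Lemma 2 to make the Bayes head $\frac12+\tau\varphi$ in context $w$ and $\frac12$ elsewhere. For any function $\chi$, conditionally on $W=w$,

$$\mathbb E\big[(Y-\tfrac12)\chi(T)\big]=\mathbb E\big[(Y-\tfrac12)(K^{-1}\chi)(A)\big]=\tau\,\mathbb E\big[K(\varphi\cdot K^{-1}\chi)(T)\big].$$

Expanding the squared losses and taking $\chi=\varphi-Q\varphi$ gives

$$\mathcal R_{\{1,2\}}-\mathcal R_{\{1\}}=\tau^2\,\mathbb E\big[\mathbf 1\{W=w\}\Psi(T)\big],\qquad \Psi=\varphi^2-Q(\varphi^2)-2K(\varphi\cdot K^{-1}\chi).$$

Choose $\varphi(a)=a_1(t+a_2)$. Since $Q$ fixes the function $a_1$, $\chi$ does not depend on $t$. Moreover $\chi(00)=0$ and $\chi(10)<0$. The first two terms of $\Psi$ vanish at $00$. Hence $\Psi(00)$ is affine in $t$, with slope $-2(P\chi)(00)$, where by (8)

$$P=K\operatorname{diag}(a_1)K^{-1}=D\big(M_1\operatorname{diag}(0,1)M_1^{-1}\otimes I\big)D^{-1}.$$

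The first row of $M_1\operatorname{diag}(0,1)M_1^{-1}$ is $(-1,1)/(e^{J_1}-1)$. So row $00$ of $P$ is non-zero exactly at $00$ and $10$, and the slope is $-2P(00,10)\chi(10)\ne0$.

Choose $t$ with $\Psi(00)>0$, and take $\pi$ close to a point mass with $C_S=00$. Then $\mathcal R_{\{1,2\}}>\mathcal R_{\{1\}}$ under squared loss. By Lemma 2, the same holds under cross-entropy for small $\tau$.

**Proof of (ii).** Uncorrected scores lie in $(0,1)$, so the head's input reveals $S$. The minimiser therefore attains, for each $S$ separately, the Bayes risk of predicting $Y$ from $(C_S,\widehat C_{-S},Z)$. Clearly (c) implies (a).

Assume (a), and take distinct $c,c'$ with $c_i=c'_i$. Let $Z=z$, let $C$ be uniform on $\{c,c'\}$, and let $Y=\mathbf 1\{C=c'\}$. Since $C_i$ is constant, $\mathcal R_{\{i\}}$ is the Bayes risk given $\widehat C_{-i}$ alone. Both losses are strictly proper, so $\mathcal R_{\{i\}}\le\mathcal R_\varnothing$ forces the posterior given $\widehat C$ to be almost surely a function of $\widehat C_{-i}$. By positivity and continuity, $N_z(c',a)/N_z(c,a)$ does not depend on $a_i$. This is (b).

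Assume (b), take $i\notin S$, and let $S'=S\cup\{i\}$. If $c$ and $c'$ agree on $S'$, their likelihood ratio depends on no $a_j$ with $j\in S'$. So $S'$ is insulated, and every task satisfies

$$Y\perp\widehat C_i\mid(C_{S'},\widehat C_{-S'},Z).$$

Thus $\mathcal R_{S'}$ equals the Bayes risk given $(C_{S'},\widehat C_{-S},Z)$. These variables include $(C_S,\widehat C_{-S},Z)$, so $\mathcal R_{S'}\le\mathcal R_S$. This is (c). ∎
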